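# An Elementary Proof Of The Tan–Peng Theorem On Empirical Likelihood With Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tan and Peng (2014) showed that an estimating equation, reweighted by the empirical likelihood weights of some side information, yields an estimator asymptotically equivalent to a local maximizer of the full empirical likelihood. Their theorem concerns consistent approximate roots of as many equations as there are parameters. It assumes second moments, nonsingularity, stochastic equicontinuity and an upper semicontinuous empirical likelihood, and it permits discontinuous estimating functions. We give a short, self-contained proof under these assumptions. A quantitative arithmetic–geometric mean inequality forces the weights behind both estimators to lie near one explicit vector, and the Cauchy–Schwarz inequality then gives both expansions. No equation for a Lagrange multiplier is solved, and no quadratic expansion of the empirical likelihood is needed.

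**Key Words:** arithmetic–geometric mean inequality, discontinuous estimating function, maximum empirical likelihood estimator, side information

## 1. Introduction

Qin and Lawless (1994) used the empirical likelihood (EL) of Owen (1990, 2001) for point estimation and developed the theory of maximum empirical likelihood estimators (MELEs) for smooth estimating functions. When some constraints are free of the parameter, one may instead compute weights from those constraints alone and insert them into the remaining equations, as in Zhang (1995) and Hellerstein and Imbens (1999). The main result of Tan and Peng (2014), their Theorem 4.4, says that the two procedures agree asymptotically even for discontinuous estimating functions. This article gives a simpler proof.

Let $Z_1,\dots,Z_n$ be independent copies of $Z$, and let $\theta$ be a point of an open set $\Theta\subset\mathbb R^k$. Let $u(z)\in\mathbb R^m$ and $v(z,\vartheta)\in\mathbb R^d$ be measurable, and put $w=(v^\top,u^\top)^\top$. Except in Section 5 we take $d=k$. The absence of side information is the case $m=0$, in which all terms involving $u$ are dropped. Bars denote sample means, and $\|\cdot\|$ is the Euclidean norm, also on $\mathbb R^n$. We use the following conditions.

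**(C1)** $E\,w(Z,\theta)=0$, and the matrix
$$W=E\,w(Z,\theta)w(Z,\theta)^\top=\begin{pmatrix}W_v&C\\ C^\top&W_u\end{pmatrix}$$
is finite and positive definite.

**(C2)** The map $\vartheta\mapsto E\,v(Z,\vartheta)$ has a nonsingular derivative $-A$ at $\theta$.

**(C3)** For every sequence $\varepsilon_n\downarrow0$, uniformly in $\|\vartheta-\theta\|\le\varepsilon_n$,
$$\frac{\sqrt n\,\|\bar v_n(\vartheta)-\bar v_n(\theta)-E\,v(Z,\vartheta)\|}{1+\sqrt n\|\vartheta-\theta\|}=o_p(1),\qquad \frac{n^{-1}\sum_j\|v(Z_j,\vartheta)-v(Z_j,\theta)\|^2}{1+n\|\vartheta-\theta\|^2}=o_p(1).$$

All three are contained in the hypotheses of Tan and Peng's Theorem 4.2. Write $\mathscr P_n$ for the probability simplex in $\mathbb R^n$, and set
$$\mathscr F_n=\Big\{q\in\mathscr P_n:\sum_jq_ju(Z_j)=0\Big\},\qquad \mathscr F_n(\vartheta)=\Big\{q\in\mathscr F_n:\sum_jq_jv(Z_j,\vartheta)=0\Big\}.$$
With $L(q)=\prod_j nq_j$, the empirical likelihood is
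$$\mathscr R_n(\vartheta)=\max\{L(q):q\in\mathscr F_n(\vartheta)\},$$
where the maximum over the empty set is zero. One more condition is needed, only to ensure that maximizers exist.

**(C4)** $\mathscr R_n$ attains its supremum on every closed ball contained in $\Theta$.

This holds if $\mathscr R_n$ is upper semicontinuous, as Tan and Peng assume. It also holds if $\mathscr R_n$ takes finitely many values.

The vector $\pi_n$ of *EL-weights* maximizes $L$ over $\mathscr F_n$. We shall see that the maximum is positive with probability tending to one. The maximizer is then unique and has the familiar form $\pi_{nj}=n^{-1}(1+\zeta_n^\top u(Z_j))^{-1}$, which we never use. An estimator $T_n$ is an *EL-weighted asymptotic generalized M-estimator* (AGM-estimator) if
$$\sum_j\pi_{nj}v(Z_j,T_n)=o_p(n^{-1/2}).\tag{1.1}$$
Tan and Peng's theorem states that a consistent estimator of this kind is the MELE in the following sense. Both it and a local maximizer of $\mathscr R_n$ differ by $o_p(n^{-1/2})$ from
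$$\theta_n^*=\theta+A^{-1}\big(\bar v_n(\theta)-CW_u^{-1}\bar u_n\big),\tag{1.2}$$
so the two have the same normal limit.

The existing route treats the two estimators separately. Tan and Peng state the expansion of the weighted estimator, with the proof omitted, in the framework of the master theorem of Bickel *et al.* (1993). For the MELE they invoke the work later published as Peng and Schick (2018), which rests on a uniform local asymptotic normality expansion of $\log\mathscr R_n$.

For exact roots there is a well-known shortcut. If the sum in (1.1) is zero, then $\pi_n\in\mathscr F_n(T_n)$, so $T_n$ maximizes $\mathscr R_n$. This underlies the two-step method of Chaudhuri, Handcock and Rendall (2008); see also Remark 1 of Wang, Wen and Zou (2025). It gives no expansion, however, and it does not apply to approximate roots.

Our proof treats both estimators at once. We bound $L$ on $\mathscr F_n$ by an explicit number $K_n$, and show that weights nearly attain this bound exactly when they are close to an explicit linear vector. One least squares correction produces such weights in $\mathscr F_n(\theta_n^*)$. The EL-weights and the weights of the MELE do at least as well, so both are close to the linear vector. This comparison replaces both the analysis of Lagrange multipliers and the uniform quadratic expansion. The only limit theorems used are the law of large numbers and the central limit theorem.

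Several ingredients are borrowed. The bound $K_n$ is weak duality for empirical likelihood. Lemma 3.1 is the standard pair of bounds for a self-concordant function (Nesterov (2004), Section 4.1), specialized to the logarithm; Owen (2013) used self-concordance to compute empirical likelihoods. The least squares correction is the linear calibration of Deville and Särndal (1992). The last step of Lemma 4.1 is the usual one for Z-estimators, as in Bickel *et al.* (1993).

Working with weights rather than multipliers is also the approach of Duchi, Glynn and Namkoong (2021) and Namkoong (2026). They compare with uniform weights and obtain a quadratic cost of reweighting. Here we compare with nearly optimal weights, so we need only know when the cost tends to zero.

Section 2 contains two examples that explain the form of the theorem. Section 3 describes the nearly optimal weights, and Section 4 completes the proof. Section 5, which the main theorem does not need, treats the MELE when $d\ge k$.

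## 2. Two examples

This section shows why approximate roots are allowed and why consistency is assumed. In both examples $m=0$ and $\Theta=\mathbb R$.

**Example 2.1.** For the median, take $v(z,\vartheta)=\mathbf 1[z\le\vartheta]-1/2$. If $n$ is odd, then $|\bar v_n(\vartheta)|\ge1/(2n)$ for every $\vartheta$, so there is no exact root. The sample median nevertheless satisfies (1.1) when $Z$ has a continuous distribution.

**Example 2.2.** Let $v(z,\vartheta)=\vartheta^2-z$, where $EZ=1$ and $0<\operatorname{Var}Z<\infty$. Conditions (C1)–(C4) hold with $\theta=1$. When $\bar Z_n>0$, both $\pm\bar Z_n^{1/2}$ are exact roots and global maximizers of $\mathscr R_n$, but the negative one is inconsistent. Thus the hypotheses cannot yield a conclusion about every root or every global maximizer.

## 3. Nearly optimal weights

In this section we assume (C1) and identify the weights that nearly maximize $L$ on $\mathscr F_n$. From now on, random objects need only be defined, and relations between them need only hold, on events of probability tending to one. For a choice of maximizer that is not measurable, probability means outer probability.

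**Lemma 3.1.** *If $y\in[-1,\infty)^n$ and $s=\|y\|$, then*
$$(1-s)e^{s}\le\prod_j(1+y_j)e^{-y_j}\le(1+s)e^{-s}.$$

*Proof.* If some $y_j=-1$, then $s\ge1$ and both bounds are trivial. Otherwise the product equals $\exp\{-\sum_jy_j^2h(y_j)\}$, where
$$h(t)=\frac{t-\log(1+t)}{t^2}=\int_0^1\frac{x\,dx}{1+tx}$$
is decreasing on $(-1,\infty)$. Since $|y_j|\le s$, the sum is at least $s^2h(s)$, which gives the upper bound. If $s<1$, the sum is at most $s^2h(-s)$, which gives the lower bound. If $s\ge1$, the lower bound is trivial. ∎

Define
$$\lambda_n=W_u^{-1}\bar u_n,\qquad a_j=\lambda_n^\top u(Z_j),\qquad K_n=\prod_j(1+a_j)^{-1}.$$
Then
$$\lambda_n=O_p(n^{-1/2}),\qquad \|a\|=O_p(1),\qquad \max_j|a_j|=o_p(1).\tag{3.1}$$
The first two statements follow from the central limit theorem and the law of large numbers. For the third, note that for every $\epsilon>0$,
$$P\big(\max_j\|u(Z_j)\|>\epsilon\sqrt n\big)\le\epsilon^{-2}E\big(\|u(Z)\|^2\mathbf 1[\|u(Z)\|>\epsilon\sqrt n]\big)\to0.$$

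For a random vector $q\in\mathbb R^n$, define $\delta$ and $y$ by
$$nq_j=1-a_j+\delta_j=\frac{1+y_j}{1+a_j}.\tag{3.2}$$
We call $q$ *nearly linear* if $\|\delta\|=o_p(1)$. This is equivalent to $\|y\|=o_p(1)$, because
$$y_j=(1+a_j)\delta_j-a_j^2,\qquad \sum_ja_j^4\le\|a\|^2\max_ja_j^2=o_p(1).\tag{3.3}$$

**Lemma 3.2.** *Under (C1), $L\le K_n$ on $\mathscr F_n$. A random $q\in\mathscr F_n$ satisfies $L(q)/K_n\to_p1$ if and only if it is nearly linear.*

*Proof.* By (3.1), all the numbers $1+a_j$ are positive. For $q\in\mathscr F_n$ we therefore have $y_j\ge-1$, and
$$\sum_jy_j=n\sum_jq_j\big(1+\lambda_n^\top u(Z_j)\big)-n=0,\qquad \prod_j(1+y_j)=\frac{L(q)}{K_n}.$$
Lemma 3.1 gives $(1-s)e^s\le L(q)/K_n\le(1+s)e^{-s}$ with $s=\|y\|$. Both bounds are continuous, equal to 1 at $s=0$, and strictly decreasing for $s\ge0$. Hence the ratio is at most 1, and it tends to 1 in probability exactly when $s=o_p(1)$. ∎

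## 4. Asymptotic equivalence

In this section we prove the main theorem. We first show that all nearly linear weights lead to the same approximate roots.

**Lemma 4.1.** *Suppose (C1)–(C3) hold, $q$ is nearly linear and $T_n\to_p\theta$. Then*
$$\sum_jq_jv(Z_j,T_n)=o_p(n^{-1/2})\quad\text{if and only if}\quad T_n=\theta_n^*+o_p(n^{-1/2}).$$

*Proof.* Put $v_j=v(Z_j,\theta)$, $\Delta_j=v(Z_j,T_n)-v_j$ and $r_n=n^{-1/2}+\|T_n-\theta\|$. Choose $\varepsilon_n\downarrow0$ with $P(\|T_n-\theta\|>\varepsilon_n)\to0$. Then (C2) and (C3) give
$$\frac1n\sum_j\Delta_j=-A(T_n-\theta)+o_p(r_n),\qquad \frac1n\Big(\sum_j\|\Delta_j\|^2\Big)^{1/2}=o_p(r_n).\tag{4.1}$$
By (3.2),
$$\sum_jq_jv(Z_j,T_n)=\frac1n\sum_j(1-a_j)v_j+\frac1n\sum_j\Delta_j+\frac1n\sum_j\delta_jv_j+\frac1n\sum_j(\delta_j-a_j)\Delta_j.$$
By the law of large numbers, the first term is
$$\bar v_n(\theta)-C\lambda_n+o_p(n^{-1/2})=A(\theta_n^*-\theta)+o_p(n^{-1/2}).$$
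By the Cauchy–Schwarz inequality, the third term is $\|\delta\|O_p(n^{-1/2})=o_p(n^{-1/2})$ and the fourth is $\|\delta-a\|o_p(r_n)=o_p(r_n)$. Since $r_n\le\|T_n-\theta_n^*\|+O_p(n^{-1/2})$, we obtain
$$\sum_jq_jv(Z_j,T_n)=A(\theta_n^*-T_n)+o_p(1)\|T_n-\theta_n^*\|+o_p(n^{-1/2}).$$
Both implications follow, because $A$ is nonsingular. ∎

Next we construct weights that satisfy all the constraints exactly.

**Lemma 4.2.** *Suppose (C1)–(C3) hold and $T_n=\theta_n^*+o_p(n^{-1/2})$. Then $\mathscr F_n(T_n)$ contains a nearly linear vector.*

*Proof.* Let $g_j=(1,w(Z_j,T_n)^\top)^\top$ and $e_1=(1,0,\dots,0)^\top$. The set $\mathscr F_n(T_n)$ consists of the nonnegative solutions $q$ of $\sum_jq_jg_j=e_1$. Put
$$G=\frac1n\sum_jg_jg_j^\top,\qquad b=\frac1n\sum_j(1-a_j)g_j-e_1.$$
Here $r_n=O_p(n^{-1/2})$, so (4.1) gives $n^{-1}\sum_j\|\Delta_j\|^2=o_p(1)$. By the law of large numbers and the Cauchy–Schwarz inequality, $G$ converges in probability to the positive definite matrix $\operatorname{diag}(1,W)$.

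Each of the three blocks of $b$ is $o_p(n^{-1/2})$. The first is $-\lambda_n^\top\bar u_n=O_p(n^{-1})$. The second is covered by Lemma 4.1 with $\delta=0$. The third is $\{W_u-n^{-1}\sum_ju(Z_j)u(Z_j)^\top\}\lambda_n$.

Now define $q$ by (3.2) with $\delta_j=-g_j^\top G^{-1}b$. Then
$$\sum_jq_jg_j=e_1,\qquad \|\delta\|^2=n\,b^\top G^{-1}b=o_p(1).$$
Finally, $\min_jnq_j\ge1-\max_j|a_j|-\|\delta\|>0$. ∎

**Theorem 4.1.** *Suppose (C1)–(C3) hold with $d=k$. For any $T_n\to_p\theta$, the following are equivalent.*

*(a) $T_n$ is an EL-weighted AGM-estimator, that is, (1.1) holds.*

*(b) $T_n=\theta_n^*+o_p(n^{-1/2})$.*

*(c) $\mathscr R_n(T_n)\big/\sup_{\vartheta\in\Theta}\mathscr R_n(\vartheta)\to_p1$.*

*Proof.* By Lemmas 4.2 and 3.2, (b) implies $\mathscr R_n(T_n)/K_n\to_p1$. Applying this to $\theta_n^*$ gives
$$(1-o_p(1))K_n\le\mathscr R_n(\theta_n^*)\le\sup_{\vartheta\in\Theta}\mathscr R_n(\vartheta)\le L(\pi_n)\le K_n.\tag{4.2}$$
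In particular $\pi_n$ exists, $L(\pi_n)>0$, and (b) implies (c).

By (4.2) and Lemma 3.2, $\pi_n$ is nearly linear. Lemma 4.1 therefore shows that (a) and (b) are equivalent.

Suppose (c) holds, and let $q\in\mathscr F_n(T_n)$ attain $\mathscr R_n(T_n)$. By (4.2), $L(q)/K_n\to_p1$, so $q$ is nearly linear. Since $\sum_jq_jv(Z_j,T_n)=0$, Lemma 4.1 gives (b). ∎

The theorem of Tan and Peng now follows. Put $M=W_v-CW_u^{-1}C^\top$.

**Theorem 4.2.** *Suppose (C1)–(C4) hold with $d=k$. With probability tending to one, $\mathscr R_n$ has a local maximizer $\hat\theta_n$, which can be chosen so that $\hat\theta_n=\theta_n^*+o_p(n^{-1/2})$. Every consistent EL-weighted AGM-estimator $\hat\vartheta_n$ has the same expansion. Hence $\hat\vartheta_n-\hat\theta_n=o_p(n^{-1/2})$, and*
$$\sqrt n(\hat\vartheta_n-\theta)\implies\mathscr N(0,A^{-1}MA^{-\top}),\qquad \sqrt n(\hat\theta_n-\theta)\implies\mathscr N(0,A^{-1}MA^{-\top}).$$
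*Any consistent global maximizer of $\mathscr R_n$ may also serve as $\hat\theta_n$. Without side information, the conclusions apply to every consistent sample M-estimator.*

*Proof.* Let $\hat\theta_n$ maximize $\mathscr R_n$ over the closed ball with center $\theta_n^*$ and radius $n^{-1/2}$. Then $\hat\theta_n$ is consistent and $\mathscr R_n(\hat\theta_n)\ge\mathscr R_n(\theta_n^*)$. By (4.2) it satisfies (c), and hence (b). By (b) it lies in the interior of the ball, so it is a local maximizer.

A consistent global maximizer satisfies (c), and $\hat\vartheta_n$ satisfies (a), so both satisfy (b). The normal limit follows from (1.2), since $v(Z,\theta)-CW_u^{-1}u(Z)$ has mean zero and covariance $M$. If $m=0$, then $\pi_{nj}=1/n$, and every root of $\bar v_n$ satisfies (1.1). ∎

**Remark 4.1.** Tan and Peng go on to infer semiparametric efficiency from the information bound of Qin and Lawless (1994). That bound is a separate result, which is neither used nor reproved here.

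## 5. MELEs for overidentified models

Tan and Peng's main theorem has $d=k$, but the auxiliary result that they take from Peng and Schick, their Theorem 4.3, allows $d\ge k$. For completeness, this section derives that result by the same comparison. In place of (C2) and (C3) we assume their conditions (K2) and (K3), which read as follows.

**(C5)** There is a $d\times k$ matrix $A$ of rank $k$ such that, uniformly for $t$ in each bounded set,
$$\frac1n\sum_j\|v(Z_j,\theta+n^{-1/2}t)-v(Z_j,\theta)\|^2=o_p(1),\qquad \sqrt n\{\bar v_n(\theta+n^{-1/2}t)-\bar v_n(\theta)\}=-At+o_p(1).$$

**Theorem 5.1.** *Suppose (C1), (C4) and (C5) hold with $d\ge k$, and let $J=A^\top M^{-1}A$. With probability tending to one, $\mathscr R_n$ has a local maximizer $\hat\theta_n$, which can be chosen so that*
$$\hat\theta_n=\theta+J^{-1}A^\top M^{-1}\big(\bar v_n(\theta)-CW_u^{-1}\bar u_n\big)+o_p(n^{-1/2}).$$
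*In particular, $\sqrt n(\hat\theta_n-\theta)\implies\mathscr N(0,J^{-1})$.*

*Proof.* Let $w_j=w(Z_j,\theta)$, with mean $\bar w_n$, and let $B=(A^\top,0)^\top$, a $(d+m)\times k$ matrix. Block inversion gives $B^\top W^{-1}=A^\top M^{-1}(I,\,-CW_u^{-1})$, so $B^\top W^{-1}B=J$. Redefine
$$\theta_n^*=\theta+J^{-1}B^\top W^{-1}\bar w_n,\qquad \lambda_n=W^{-1}\{\bar w_n-B(\theta_n^*-\theta)\},\qquad a_j=\lambda_n^\top w_j.$$
The required expansion is $\hat\theta_n=\theta_n^*+o_p(n^{-1/2})$. Define $K_n$, $\delta$, $y$ and near linearity from these $a_j$. Then (3.1) and (3.3) hold as before, and $B^\top\lambda_n=0$.

Let $T_n=\theta+O_p(n^{-1/2})$. For any random $q$, (C5) and the Cauchy–Schwarz inequality give
$$\sum_jq_j\{w(Z_j,T_n)-w_j\}=-B(T_n-\theta)+o_p(n^{-1/2})(1+\|\delta\|).\tag{5.1}$$
If $q$ is nearly linear, then $\sum_jq_jw_j=\bar w_n-W\lambda_n+o_p(n^{-1/2})$, and so
$$\sum_jq_jw(Z_j,T_n)=B(\theta_n^*-T_n)+o_p(n^{-1/2}).\tag{5.2}$$
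If instead $q\in\mathscr F_n(T_n)$, multiply (5.1) by $-n\lambda_n^\top$ and use (3.3) to get
$$\sum_jy_j=n\lambda_n^\top\sum_jq_jw_j=o_p(1)(1+\|y\|).\tag{5.3}$$

Apply the construction of Lemma 4.2 at $T_n=\theta_n^*$. By (C5), $G\to_p\operatorname{diag}(1,W)$. The first entry of $b$ is $-\lambda_n^\top\bar w_n=O_p(n^{-1})$, and the others are $o_p(n^{-1/2})$ by (5.2) with $\delta=0$. We obtain a nearly linear $q^*\in\mathscr F_n(\theta_n^*)$. By (5.3) and Lemma 3.1, $L(q^*)/K_n\to_p1$.

Let $\hat\theta_n$ maximize $\mathscr R_n$ over the closed ball with center $\theta_n^*$ and radius $n^{-1/2}$. Let $q\in\mathscr F_n(\hat\theta_n)$ attain $\mathscr R_n(\hat\theta_n)$, and put $s=\|y\|$ for this $q$. Since $L(q)\ge L(q^*)$, Lemma 3.1 and (5.3) give
$$\frac{s-\log(1+s)}{1+s}\le\frac{\sum_jy_j-\log\{L(q^*)/K_n\}}{1+s}=o_p(1).$$
The left side vanishes at $s=0$ and has derivative $(1+s)^{-2}\log(1+s)>0$ for $s>0$. Hence $s=o_p(1)$, and $q$ is nearly linear.

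Now (5.2) gives $B(\theta_n^*-\hat\theta_n)=o_p(n^{-1/2})$. As $B$ has rank $k$, the expansion follows, and $\hat\theta_n$ is interior to the ball. The central limit theorem gives the normal limit. ∎
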